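# Spurious Solutions of Regular Quasi-Maximum Likelihood Separation Equations: A Threshold at Four Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The quasi-maximum likelihood method of Pham and Garat separates $K$ independent sources by solving estimating equations built on one separating function per output. We ask whether these functions can be chosen so that every solution separates the sources. We consider the infinite-sample equations with unit variance outputs, and require them to be regular, that is, to have a nonsingular Jacobian at every separating solution. For $K\le3$, such a choice exists for an open dense set of source distributions in the weak topology, with functions adapted to the distributions. For $K\ge4$, under smoothness and moment conditions, it never exists among increasing functions or functions fitted by the projection rule of Pham and Garat. There are then at least $(K/288)^{K/2}$ spurious solutions per separating solution. Conversely, for an open dense set of distributions, suitable increasing functions leave at most $(2e K)^K$. The lower bound extends to the prewhitened and Jutten–Hérault equations.**

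***Index Terms*—Estimating equations, independence, quasi-maximum likelihood, separation of sources, spurious solutions.**

## I. Introduction

Pham and Garat [12] separate a mixture of $K$ independent sources by assigning a *separating function* $\psi_i$ to each output $Y_i$ and making $\psi_i(Y_i)$ uncorrelated with the other outputs. In an experiment with two sources, their iteration sometimes ended at a *spurious* solution, where the outputs are still mixtures. They left the avoidance of such solutions for later work. Their second method, based on linear filters, has a version without this defect: it diagonalizes two matrices, and for any $K$ its solution is essentially unique when the generalized eigenvalues are distinct. Since the first method offers $K$ free functions, it is natural to ask whether they can be chosen to the same effect. Topology alone does not forbid it, as there are functions on the orthogonal group whose only critical points are the signed permutation matrices [4].

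Earlier work mostly fixes the functions and examines the local optima. Cheung and Xu [6] found all equilibria for two channels and cubic functions. Stable spurious solutions are known for particular sources [8], [9], [13]. Spurious maxima have been excluded for kurtosis-based deflation [7] and for the fourth-power contrast on the orthogonal group [3], [10], although other spurious stationary points remain. These matter too, since Newton's method is locally attracted to every nonsingular root. The closest result to ours is due to Wei [14], who showed that one-unit FastICA has a spurious fixed point between any two sources whose stability coefficients have the same sign. Our Lemma 3.1 is a two-output version of his observation. With a different function on each output, however, the signs can be adjusted output by output. We know of no result that covers all such choices.

We show that, for regular equations and increasing functions, this freedom generically suffices for three sources and never suffices for four. The obstruction is a property of real $4\times4$ matrices. We also show that, for generic sources, the least possible number of solutions per separating solution is $\exp[\Theta(K\ln K)]$. Section II states the results, Section III proves the lower bounds, and Sections IV and V give constructions and examples.

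The observation is $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible and $S_1,\dots,S_K$ are independent with zero mean and unit variance. An estimate $\hat{\mathbf A}$ produces the outputs $Y_i=\mathbf b_i^T\mathbf S$, where $\mathbf b_i^T$ is the $i$th row of $\mathbf B=\hat{\mathbf A}^{-1}\mathbf A$. We scale the outputs to unit variance, so that $\|\mathbf b_i\|=1$. The coordinate vectors are denoted by $\mathbf e_k$. We write $\mathcal P$ for the set of distributions with zero mean and unit variance, with the topology of weak convergence. A property holds for *generic* sources if it holds on an open dense subset of $\mathcal P^K$.

## II. The Estimating Equations

### A. Assumptions

For an infinitely long record, the equations of [12] are

$$E[\psi_i(Y_i)Y_j]=0,\qquad i\ne j. \tag{2.1}$$

The $2^KK!$ signed permutation matrices are always solutions. We call them *separating*, and all other solutions *spurious*. Solutions that differ by signs are counted separately, since $\psi_i$ need not be odd.

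The function $\psi_i$ is often fitted to the current output. We therefore let it depend on $\mathbf b_i$, without showing this in the notation. A prime denotes the derivative in the scalar argument. We use two assumptions.

**A1)** The functions $\psi_i$ and $\psi_i'$ are continuous in $(y,\mathbf b_i)$. For some $r\ge0$, $|\psi_i'(y)|\le C(1+|y|^r)$ and $E|S_k|^{r+2}<\infty$.

**A2)** For every unit vector $\mathbf b$, the following quantities are positive:

$$\alpha_i(\mathbf b)=E[\psi_i'(\mathbf b^T\mathbf S)],\qquad \beta_i(\mathbf b)=E[\psi_i(\mathbf b^T\mathbf S)\,\mathbf b^T\mathbf S].$$

Assumption A2 holds if $\psi_i'>0$ except possibly at the origin, as for $y^3$ and $\tanh y$. It also holds for the projection rule of [12, Sec. II-D], whenever that rule is well defined. There, $\psi_i$ lies in a linear space containing the identity, and $E[\psi_i(Y_i)f(Y_i)]=E[f'(Y_i)]$ for all $f$ in that space. Hence $\beta_i=1$ and $\alpha_i=E[\psi_i^2(Y_i)]>0$.

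### B. Regularity

*Lemma 2.1:* Under A1, $E[\psi_i(\mathbf b^T\mathbf S)S_k]=b_k\tau_{ik}(\mathbf b)$, where $\tau_{ik}$ is continuous on the unit sphere, equals $\alpha_i(\mathbf b)$ when $b_k=0$, and equals $\beta_i(\mathbf b)$ when $\mathbf b=\pm\mathbf e_k$.

*Proof:* By independence, $E[\psi_i(\mathbf b^T\mathbf S-b_kS_k)S_k]=0$. Subtracting this gives the factorization, with

$$\tau_{ik}(\mathbf b)=\int_0^1E[\psi_i'(\mathbf b^T\mathbf S-tb_kS_k)S_k^2]\,dt .$$

Continuity follows by dominated convergence. The value at $b_k=0$ follows from independence, and the value at $\pm\mathbf e_k$ from the factorization itself. ■

Equation (2.1) thus reads $\sum_k\tau_{ik}(\mathbf b_i)B_{ik}B_{jk}=0$. Near a separating solution $\mathbf B_0$, put $\mathbf B=(\mathbf I+\boldsymbol\delta)\mathbf B_0$. The left side is then $\alpha_i\delta_{ij}+\beta_i\delta_{ji}+o(\|\boldsymbol\delta\|)$. The Jacobian therefore consists of $2\times2$ blocks with determinants $\alpha_i\alpha_j-\beta_i\beta_j$. These are the matrices $\mathbf H_{(ij)}$ of [12], which also govern stability [2]. Define

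$$x_{ik}^{\pm}=\ln\frac{\alpha_i(\pm\mathbf e_k)}{\beta_i(\pm\mathbf e_k)},\qquad x_{ik}=x_{ik}^++x_{ik}^- .$$

We call the system *regular* if its Jacobian is nonsingular at every separating solution. Equivalently,

$$x_{ik}^{\sigma}+x_{jl}^{\sigma'}\ne0\qquad\text{for all } i\ne j,\ k\ne l,\ \sigma,\sigma'=\pm . \tag{2.2}$$

The asymptotic theory of [12] requires nonsingularity at the solution that is reached. We require it at all of them, since in a blind setting any one may be reached.

### C. Statement of the Results

*Theorem 2.1:*

(i) Let $K\ge4$. Under A1 and A2, every regular system (2.1) has spurious solutions. Their number is at least

$$2^KK!\sum_{m=1}^{\lfloor K/2\rfloor-1}\frac{K!}{144^m\,m!\,(K-2m)!}\ \ge\ 2^KK!\left(\frac K{288}\right)^{K/2}. \tag{2.3}$$

At one of them, all but at most three outputs are mixtures.

(ii) Let $K=2$ or $3$. For generic sources, there are smooth odd functions $\psi_i$, independent of $\mathbf B$ and with $1/2\le\psi_i'\le3/2$, for which (2.1) is regular and has no spurious solution.

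(iii) Let $K\ge2$. For generic sources, there are functions of the same kind for which (2.1) has at most $2^KK!\,(2eK)^K$ solutions, all nonsingular.

In (ii) and (iii), the functions depend on the source distributions, but each choice works throughout a neighborhood of these distributions.

## III. Existence of Spurious Solutions

### A. Two Outputs and Two Sources

A *rectangle* consists of two outputs $i,j$ and two sources $k,l$. We call it *bad* if

$$(x_{ik}+x_{jl})(x_{il}+x_{jk})\ge0 .$$

*Lemma 3.1:* Assume A1, A2 and regularity. For a bad rectangle, the equations $(i,j)$ and $(j,i)$ of (2.1) have at least four solutions in which both $\mathbf b_i$ and $\mathbf b_j$ have support exactly $\{k,l\}$.

*Proof:* Let $\mathbf b_i=c\,\mathbf e_k+s\,\mathbf e_l$, with $c=\cos\theta$ and $s=\sin\theta$. Put $\mathbf v=c\tau_{ik}\mathbf e_k+s\tau_{il}\mathbf e_l$. This vector is nonzero because $\mathbf v^T\mathbf b_i=\beta_i(\mathbf b_i)>0$. Equation $(i,j)$ is $\mathbf v^T\mathbf b_j=0$. For either sign $\sigma$, it is solved by the continuous function of $\theta$

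$$\mathbf b_j=\sigma(-s\tau_{il}\mathbf e_k+c\tau_{ik}\mathbf e_l)/\|\mathbf v\| .$$

Equation $(j,i)$ then becomes $cs\,\Delta(\theta)=0$, where

$$\Delta=\tau_{ik}(\mathbf b_i)\tau_{jl}(\mathbf b_j)-\tau_{il}(\mathbf b_i)\tau_{jk}(\mathbf b_j).$$

At $\theta=0,\pi/2,\pi,3\pi/2$, the vector $\mathbf b_j$ equals $\sigma\mathbf e_l,-\sigma\mathbf e_k,-\sigma\mathbf e_l,\sigma\mathbf e_k$. By Lemma 2.1, the signs of $\Delta$ at these points are those of

$$-(x_{ik}^++x_{jl}^{\sigma}),\quad x_{il}^++x_{jk}^{-\sigma},\quad -(x_{ik}^-+x_{jl}^{-\sigma}),\quad x_{il}^-+x_{jk}^{\sigma}. \tag{3.1}$$

These numbers are nonzero by (2.2). The first and third add up to $-(x_{ik}+x_{jl})$, and the other two to $x_{il}+x_{jk}$. Since the rectangle is bad, the four numbers cannot have a common sign.

Hence $\Delta$ has at least two zeros on the circle, both with $cs\ne0$. At such a zero, $\mathbf b_j$ is not $\pm\mathbf e_k$ or $\pm\mathbf e_l$, for equation $(j,i)$ would then read $\beta_jc=0$ or $\beta_js=0$. The two values of $\sigma$ give different solutions. ■

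### B. A Property of Matrices of Order Four

*Lemma 3.2:* Every real $4\times4$ matrix $(x_{ik})$ has a bad rectangle.

*Proof:* Suppose instead that the two diagonal sums of every rectangle have strictly opposite signs. Number the rows and columns from 0 to 3. After permutations and a change of sign, we may assume that $x_{00}=\max|x_{ik}|$. All letter indices below range over $\{1,2,3\}$. The sums $x_{00}+x_{il}$ are nonnegative and nonzero, so

$$x_{0l}+x_{i0}<0 .$$

First, each row $i$ has at least two entries $x_{il}>x_{i0}$. Indeed, if $x_{il}\le x_{i0}$ and $x_{il'}\le x_{i0}$ with $l\ne l'$, then $x_{0l}+x_{il'}$ and $x_{0l'}+x_{il}$ are both negative.

Next, for $i\ne j$, let $L_{ij}=\{l:x_{il}+x_{j0}>0\}$. By hypothesis, $L_{ij}$ and $L_{ji}$ are complementary. Neither is empty. Indeed, if $L_{ij}$ were empty, we would have $x_{jl}+x_{i0}>0$ for all $l$. Taking two columns with $x_{il},x_{il'}>x_{i0}$ would then make $x_{il}+x_{jl'}$ and $x_{il'}+x_{jl}$ both positive.

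Thus exactly one of the two sets is a singleton. Write $i\to j$ if $L_{ij}=\{c\}$. In that case,

$$x_{il}<-x_{j0}<x_{ic},\qquad x_{jc}<-x_{i0}<x_{jl}\qquad(l\ne c). \tag{3.2}$$

Among columns 1 to 3, column $c$ therefore holds the strict maximum of row $i$ and the strict minimum of row $j$. The arrows between the three rows are either transitive or cyclic.

In the transitive case, $h\to i$, $h\to j$ and $i\to j$. The first two arrows put the minima of rows $i$ and $j$ in the same column. The third puts the maximum of row $i$ in that column too, which is impossible.

In the cyclic case, consider $h\to i\to j$. By (3.2), the median of $x_{i1},x_{i2},x_{i3}$ is greater than $-x_{h0}$ and less than $-x_{j0}$. Hence $x_{j0}<x_{h0}$. Applying this three times around the cycle gives $x_{h0}<x_{h0}$. ■

### C. Counting the Solutions

*Proof of Theorem 2.1(i):* Take any $n\ge4$ outputs and any $n$ sources. Each of the $\binom n4^2$ submatrices of order four contains a bad rectangle, and each rectangle lies in $\binom{n-2}2^2$ of them. So there are at least $[n(n-1)/12]^2$ bad rectangles.

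Choose bad rectangles successively, each on outputs and sources not yet used. For $m\le\lfloor K/2\rfloor-1$, this gives at least

$$\frac1{144^m\,m!}\left[\frac{K!}{(K-2m)!}\right]^2$$

unordered families of $m$ disjoint bad rectangles.

On each rectangle, place one of the four solutions of Lemma 3.1. Assign the remaining sources to the remaining outputs, with signs, in any of $2^{K-2m}(K-2m)!$ ways. Outputs built on disjoint sets of sources are independent and centered, so all of (2.1) holds. The support of $\mathbf B$ determines the family, so these solutions are distinct. Summing over $m$ gives the left side of (2.3).

For $m=\lfloor K/2\rfloor-1$, we have $K-2m\le3$, $144^m\le144^{K/2-1}$ and $K!/m!\ge(K/2)^{K/2}$. This gives the right side of (2.3) and the last assertion. ■

### D. Extensions

Two related systems are in common use. The first is the prewhitened system (see, e.g., [1])

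$$\mathbf B\mathbf B^T=\mathbf I,\qquad E[\psi_i(Y_i)Y_j-\psi_j(Y_j)Y_i]=0 . \tag{3.3}$$

The second is

$$\operatorname{cov}[\psi_i(Y_i),\varphi_j(Y_j)]=0,\qquad i\ne j. \tag{3.4}$$

For odd functions and symmetric sources, (3.4) includes the equations of Jutten and Hérault [11].

*Proposition 3.1:* The conclusions of Theorem 2.1(i) hold for $K\ge4$ in the following cases.

(a) The system (3.3) is regular and A1 holds.

(b) The system (3.4) is regular, the sources have moments of all orders, and $\psi_i,\varphi_i$ are fixed $C^1$ functions whose derivatives have polynomial growth and are positive except possibly at the origin.

*Proof:* Only Lemma 3.1 needs to be reproved, with new definitions of $x_{ik}^\pm$.

(a) Put $x_{ik}^\pm=\alpha_i(\pm\mathbf e_k)-\beta_i(\pm\mathbf e_k)$. On the orthogonal group, $\delta_{ji}=-\delta_{ij}$ to first order, so regularity is again (2.2). With $\mathbf b_j=\sigma(-s\mathbf e_k+c\mathbf e_l)$, the equation is $cs\,\Delta=0$, where $\Delta=\tau_{ik}+\tau_{jl}-\tau_{il}-\tau_{jk}$. The signs of $\Delta$ at the four points are given by (3.1), and we conclude as before.

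(b) Define $\tilde\alpha_i,\tilde\beta_i$ from $\varphi_i$, and put $x_{ik}^\pm=\ln[\alpha_i\tilde\beta_i/(\beta_i\tilde\alpha_i)]$, evaluated at $\pm\mathbf e_k$. In the plane of sources $k,l$, let $\mathbf b_i=(\cos u,\sin u)$ and $\mathbf b_j=\sigma(-\sin w,\cos w)$. Let $G_1,G_2$ be the left sides of equations $(i,j)$ and $(j,i)$. At a separating point $u=w=n\pi/2$,

$$dG_1=\sigma(\alpha_i\tilde\beta_j\,du-\beta_i\tilde\alpha_j\,dw),\qquad dG_2=\sigma(\tilde\alpha_i\beta_j\,du-\tilde\beta_i\alpha_j\,dw).$$

Hence regularity is (2.2). Let $D_n$ be the sum in (2.2) that belongs to this point. Near the point, on the curve $G_1=0$, the function $G_2$ has the sign of $-\sigma D_n\,(w-n\pi/2)$.

Consider the square $[n\pi/2,(n+1)\pi/2]^2$. On its boundary, one output is a signed source. Conditioning on that source and using monotonicity shows that $G_1$ has the sign of $\mathbf b_i^T\mathbf b_j=\sigma\sin(u-w)$ there.

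Cut off the two corners $u=w$ by short segments. Since $G_1$ has opposite signs on the two remaining boundary arcs, its zero set contains a connected set joining the two segments. If $D_nD_{n+1}>0$, then $G_2$ changes sign on this set, which gives a solution in the open square. The numbers (3.1) are $-D_0,D_1,-D_2,D_3$. For a bad rectangle they have no common sign, so at least two of the four squares contain a solution, for each $\sigma$. ■

For fixed increasing functions with bounded derivatives, the existence statement holds for generic sources without any regularity hypothesis. We shall use, here and in Section IV, the following fact.

**Continuity fact.** If $\psi'$ is bounded and continuous, the map $\mathbf b\mapsto E[\psi(\mathbf b^T\mathbf S)\mathbf S]$ depends continuously on the source distributions, in the $C^1$ norm on the unit ball.

Indeed, the second moments are fixed. A weakly convergent sequence in $\mathcal P^K$ can therefore be realized by source vectors that converge almost surely and in mean square.

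*Proposition 3.2:* Let $K\ge4$, and let the $\psi_i$ be fixed functions with continuous, positive and bounded derivatives. Then (2.1) has spurious solutions for generic sources.

*Proof:* If two of the functions are affine, any rotation of two sources on the corresponding outputs gives a solution. Otherwise, it suffices to show that each inequality (2.2) holds generically. Each defines an open set, by the continuity fact, and in each we may assume that $\psi=\psi_i$ is not affine.

Fix the distribution of $S_l$. The inequality fails when $\int(\psi'-cy\psi)\,dP=0$, where $P$ is the distribution of $\sigma S_k$ and $c>0$ is a constant. This integral is affine in $P$. If it vanishes on an open set, it therefore vanishes on all of $\mathcal P$.

Every finitely supported signed measure that annihilates $1,y,y^2$ is proportional to a difference of two elements of $\mathcal P$. Thus $\psi'-cy\psi$ would be a polynomial of degree at most two. Subtracting a suitable affine function from $\psi$ gives a function $f$ of at most linear growth for which $f'-cyf$ is a constant $d$. Integrating $(fe^{-cy^2/2})'=de^{-cy^2/2}$ over the real line gives $d=0$, and then $f=0$. So $\psi$ would be affine, a contradiction. ■

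## IV. Construction of Systems With Few Solutions

### A. Reduction to the Orthogonal Group

An *additive function* on the orthogonal group $O(K)$ is one of the form

$$F(\mathbf B)=\sum_{i,k}\phi_{ik}(B_{ik}),$$

with smooth even $\phi_{ik}$. We call it *flat* if $\phi_{ik}''(0)=0$ for all $i,k$. We call it *Morse* if all its critical points are nondegenerate. Put

$$h_{ik}=\phi_{ik}',\qquad m_{ij}(\mathbf B)=\sum_kh_{ik}(B_{ik})B_{jk}.$$

The critical points are the orthogonal matrices with $m_{ij}=m_{ji}$ for all $i<j$.

*Proposition 4.1:* Suppose that a flat additive Morse function has $N$ critical points. Then, for generic sources, there are smooth odd $\psi_i$ with $1/2\le\psi_i'\le3/2$ for which (2.1) has exactly $N$ solutions, all nonsingular.

*Proof:* On the compact manifold of matrices with unit rows, the map

$$\mathbf B\mapsto(\mathbf b_i^T\mathbf b_j,\ m_{ij}-m_{ji})_{i<j} \tag{4.1}$$

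has exactly $N$ zeros, all nonsingular. The same is true of every map sufficiently close to it in the $C^1$ norm. Since $h_{ik}(0)=h_{ik}'(0)=0$, we may therefore assume that each $h_{ik}$ is a smooth odd function on $\mathbb R$, with compact support, that vanishes near the origin.

The set of distributions for which the conclusion holds is open, by the continuity fact. To show that it is dense, start from bounded sources, which are dense in $\mathcal P^K$, and let $n$ be large. Independently for each $k$, replace $S_k$ by $\pm n^k$, with equally likely signs, on an independent event $A_k$ of probability $n^{-3k}$. Outside $A_k$, multiply $S_k$ by the constant that restores unit variance. The new distributions tend to the old ones as $n\to\infty$. Define

$$\chi_i(y)=\sum_{p=1}^Kn^{2p}\,h_{ip}(y/n^p).$$

We claim that $E[\chi_i(\mathbf b^T\mathbf S)S_k]\to h_{ik}(b_k)$ in the $C^1$ norm on the unit ball. Both sides vanish at $\mathbf b=\mathbf 0$, so it suffices to examine the derivative with respect to $b_l$, which is

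$$\sum_p n^pE[h_{ip}'(\mathbf b^T\mathbf S/n^p)\,S_kS_l].$$

The quantity $E[1_{A_q}|S_kS_l|]$ equals $n^{-q}$ if $k=l=q$, and is at most $n^{-2q}$ otherwise. Split the $p$th term into three parts.

1. The union of the events $A_q$ with $q>p$ contributes $O(1/n)$.
2. If no $A_q$ with $q\ge p$ occurs, then $\mathbf b^T\mathbf S/n^p=O(1/n)$. The contribution is zero for large $n$.
3. If $A_p$ occurs and no later event does, then $\mathbf b^T\mathbf S/n^p=\pm b_p+O(1/n)$. The contribution is $h_{ip}'(b_p)+O(1/n)$ when $k=l=p$, and $O(1/n)$ otherwise.

These estimates are uniform in $\mathbf b$, which proves the claim. Thus $\tilde m_{ij}=E[\chi_i(Y_i)Y_j]$ tends to $m_{ij}$ in the $C^1$ norm.

Finally, take $\psi_i(y)=y+\varepsilon\chi_i(y)$ with $\varepsilon>0$. An invertible linear combination of the equations turns (2.1) into

$$\mathbf b_i^T\mathbf b_j+\varepsilon\tilde m_{ij}=0,\qquad\tilde m_{ij}-\tilde m_{ji}=0,\qquad i<j. \tag{4.2}$$

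Taking $n$ large and then $\varepsilon$ small makes this map arbitrarily close to (4.1), and ensures $|\varepsilon\chi_i'|\le1/2$. ■

### B. Two and Three Sources

For $K=3$, define a flat additive function by

$$[h_{ik}(z)]=\begin{bmatrix}Mz^3&0&-Mz^3\\-z^3&5z^5&z^3\\-2z^3&-5z^5&2z^3\end{bmatrix}. \tag{4.3}$$

*Proposition 4.2:* For all large $M$, this function is Morse, and its only critical points are the signed permutation matrices.

*Proof:* Suppose first that the first row of $\mathbf B\in O(3)$ is a signed coordinate vector. Let $k,l$ be the other two columns, and put $p=B_{2k}^2$ and $q=1-p$. Then $m_{23}-m_{32}=B_{2k}B_{3k}R$, where

$$R=\begin{cases}1,&(k,l)=(1,3),\\5(p^2+q^2)-2p+q,&(k,l)=(2,1),\\5(p^2+q^2)+2p-q,&(k,l)=(2,3).\end{cases}$$

Since $p^2+q^2\ge1/2$, we have $R>0$. So, for such a matrix, $m_{23}=m_{32}$ forces $\mathbf B$ to be a signed permutation matrix.

Now suppose that, along a sequence $M\to\infty$, there are critical points whose first row is not a signed coordinate vector. We may assume that they converge to some $\mathbf B^*$. Put $(a_1,a_2,a_3)=(1,0,-1)$. Dividing $m_{1j}=m_{j1}$ by $M$ shows that the vector $(a_kB_{1k}^{*3})_k$ is orthogonal to the last two rows of $\mathbf B^*$. It is thus proportional to the first row, so $a_kB_{1k}^{*2}$ is constant on the support of that row. The $a_k$ have three different signs, and hence this support is a single index $k$.

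The equation $m_{23}=m_{32}$ does not involve $M$, so it holds at $\mathbf B^*$. By the first paragraph, $\mathbf B^*$ is a signed permutation matrix. After changing the signs of rows, we may take it to be a permutation matrix.

Along a subsequence, the maximum of $|B_{1l}|$ over $l\ne k$ is attained at a fixed $l$. Put $u=B_{1l}$, so that $u\ne0$ and $u\to0$. Let $j$ be the row with $B^*_{jl}=1$. Orthogonality of rows 1 and $j$ gives $B_{jk}=-u[1+o(1)]$. Hence

$$\frac{m_{j1}}u=h_{jl}(1)+o(1),\qquad
\frac{m_{1j}}u=\begin{cases}-M[a_k+o(1)],&k\ne2,\\ Mu^2[a_l+o(1)],&k=2.\end{cases}$$

If $k\ne2$, the first ratio is bounded and the second is not. If $k=2$, they have opposite signs, because $a_lh_{jl}(1)<0$ for $j\in\{2,3\}$ and $l\in\{1,3\}$. Both cases contradict $m_{1j}=m_{j1}$.

Finally, let $\mathbf B_0$ be a signed permutation matrix with permutation $\pi$. For skew-symmetric $\boldsymbol\Omega$, flatness gives

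$$F(e^{\boldsymbol\Omega}\mathbf B_0)=F(\mathbf B_0)-\frac12\sum_{i<j}[h_{i\pi(i)}(1)+h_{j\pi(j)}(1)]\,\Omega_{ij}^2+O(\|\boldsymbol\Omega\|^3).$$

For $M>5$, none of the brackets vanishes. ■

For $K=2$, keep rows 2, 3 and columns 1, 3 of (4.3). The first and last paragraphs of the proof give the same conclusion. Proposition 4.1 now yields Theorem 2.1(ii), since the $2^KK!$ separating solutions account for all the solutions.

### C. Any Number of Sources

We start from Brockett's function [4],

$$F_0(\mathbf B)=\sum_{i,k}ik\,B_{ik}^2=\operatorname{tr}(\mathbf{DBDB}^T),\qquad\mathbf D=\operatorname{diag}(1,\dots,K).$$

It is critical exactly when $\mathbf{BDB}^T$ commutes with $\mathbf D$, that is, at the signed permutation matrices. Its Hessian there is diagonal, with entries proportional to $(i-j)[\pi(i)-\pi(j)]$. Thus $F_0$ is additive and Morse, but not flat.

We shall flatten its $K^2$ terms one at a time. A step may split a critical point into three, which alone would give the factor $3^{K^2}$. The following notion gives a much better bound. Join row $i$ to column $k$ when $B_{ik}\ne0$, and call the connected components of this graph the *blocks* of $\mathbf B$.

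*Lemma 4.1:* Let $F$ be an additive Morse function, and let $\omega$ be a matrix position. There is an additive Morse function with $\phi_\omega''(0)=0$, and with the same values $\phi_\nu''(0)$ as $F$ for $\nu\ne\omega$, whose critical points all arise as follows. Each critical point of $F$ is replaced by one point with no more blocks, and by at most two further points with strictly fewer blocks.

*Proof:* Let $\zeta$ be a smooth even function that vanishes near 0 and equals $z^2/2$ near every nonzero entry of every critical point. Adding $\sum_\nu t_\nu\zeta(B_\nu)$ to $F$ leaves all the $\phi_\nu''(0)$ unchanged. For small $t_\nu$, it moves the critical points smoothly, keeps them nondegenerate and creates no others. Their supports can only grow.

At a critical point $\mathbf B$, let $\mathcal T$ be the tangent space of $O(K)$ and $\mathbf H$ the Hessian operator on $\mathcal T$. The orthogonal projector onto $\mathcal T$ is $\Pi\mathbf Z=(\mathbf Z-\mathbf B\mathbf Z^T\mathbf B)/2$. Let $\mathcal V$ be the space of matrices whose support is contained in that of $\mathbf B$. Let $\mathbf U_\nu$ be the matrix with a single entry 1, at position $\nu$.

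*Step 1: We may assume that no critical point has a zero inside a block.* Suppose that $\mathbf B$ has one. A shortest path in its graph provides indices with $B_{ik}=0$ and $B_{il}B_{jl}B_{jk}\ne0$. Then $\mathbf U_{jl}\in\mathcal V$, whereas

$$(\Pi\mathbf U_{jl})_{ik}=-B_{il}B_{jk}/2\ne0 .$$

Hence $\Pi\mathcal V$ strictly contains $\mathcal T\cap\mathcal V$.

For $\nu$ in the support, the derivative of the critical point with respect to $t_\nu$ is $-B_\nu\mathbf H^{-1}\Pi\mathbf U_\nu$. These tangent vectors span a space of dimension $\dim\Pi\mathcal V$, so they cannot all lie in $\mathcal V$. Some small perturbation therefore enlarges the support of $\mathbf B$. Finitely many repetitions, each with a new $\zeta$, complete this step.

*Step 2: A nondegeneracy condition.* At a critical point with $B_\omega=0$, put

$$a=\phi_\omega''(0),\qquad\mathbf g=\Pi\mathbf U_\omega,\qquad\mu=a\langle\mathbf g,\mathbf H^{-1}\mathbf g\rangle .$$

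We show that we may assume $\mu\ne1$ at all such points.

Changing the signs of all rows and all columns of one block fixes $\mathbf B$ and preserves $F$. By Step 1, the common fixed space of these symmetries is $\mathcal V$. So $\Pi$ and $\mathbf H$ commute with the projector onto $\mathcal V$, and $\mathbf g\in\mathcal T\cap\mathcal V^\perp$.

Now take all the $t_\nu$ equal to $t$, with $\zeta$ adapted to the current critical points. Near $\mathbf B$, the added term equals $t(K-\sum B_\nu^2)/2$, the sum being over the positions where the critical point has zeros. It does not move the critical point, and it replaces $\mathbf H$ by $\mathbf H-t\mathbf I$ on $\mathcal T\cap\mathcal V^\perp$. Thus $\mu$ is a rational function of $t$ that tends to zero at infinity. It equals 1 for only finitely many $t$, so a suitable small $t$ serves for all the critical points.

*Step 3: Flattening.* Subtract $a\rho^2\ln\cosh(z/\rho)$ from $\phi_\omega(z)$, with $\rho>0$ small. This makes $\phi_\omega''(0)=0$. The gradient changes by $O(\rho)$, so every new critical point lies within $O(\rho)$ of an old one $\mathbf B$.

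If $B_\omega\ne0$, the change tends to zero in the $C^2$ norm near $\mathbf B$. There is then exactly one critical point nearby, and it is nondegenerate.

If $B_\omega=0$, use normal coordinates $\rho\boldsymbol\xi$ at $\mathbf B$. As $\rho\to0$, the gradient divided by $\rho$ converges, in the $C^1$ norm on bounded sets, to

$$\mathbf H\boldsymbol\xi-a\tanh(\langle\mathbf g,\boldsymbol\xi\rangle)\,\mathbf g .$$

The zeros of this map are $\boldsymbol\xi=a\tanh(u)\mathbf H^{-1}\mathbf g$, where $u=\mu\tanh u$. The last equation has the root 0, and two more roots if $\mu>1$. The Jacobian determinant is $(1-\mu/\cosh^2u)\det\mathbf H$. It is nonzero at $u=0$ by Step 2, and at the other roots by strict concavity of $\tanh$ on $(0,\infty)$.

For small $\rho$, we thus obtain one or three nondegenerate critical points. At the two additional ones, the entry at $\omega$ is $\rho[u+o(1)]\ne0$. By Step 1, this entry joins two blocks of $\mathbf B$. ■

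*Proof of Theorem 2.1(iii):* Apply Lemma 4.1 to the $K^2$ positions in turn, starting from $F_0$. The result is a flat additive Morse function. Each of its critical points is described by an initial signed permutation matrix and by $K^2$ choices among at most three successors. The initial matrix has $K$ blocks, and each choice of an additional successor lowers that number. So at most $K-1$ such choices occur, and the number of critical points is at most

$$2^KK!\sum_{m=0}^{K-1}\binom{K^2}m2^m\le2^KK!\,(2eK)^K .$$

Proposition 4.1 completes the proof. ■

## V. Two Examples

### A. Three Sources With Polynomial Separating Functions

The rare large values used in Proposition 4.1 serve to prove density. Particular examples do not need them. Take symmetric sources with fourth cumulants $(\gamma_k)=(1/2,0,-1/2)$ and sixth cumulants $(\eta_k)=(0,1,0)$. Their fourth and sixth moments are $(3.5,\,22.5)$, $(3,\,16)$ and $(2.5,\,7.5)$. In each case $ES^6>(ES^4)^2>1$, so a symmetric four-point distribution has these moments.

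Let $H_3(y)=y^3-3y$ and $H_5(y)=y^5-10y^3+15y$. For $Y=\mathbf b^T\mathbf S$ with $\|\mathbf b\|=1$, expanding $E[S_ke^{tY-t^2/2}]$ in powers of $t$ gives

$$E[H_3(Y)S_k]=\gamma_kb_k^3,\qquad E[H_5(Y)S_k]=\eta_kb_k^5+5b_k\sum_l\gamma_lb_l^4 .$$

Take $\psi_i=y+\varepsilon\chi_i$, with

$$\chi_1=2MH_3,\qquad\chi_2=-2H_3+5H_5,\qquad\chi_3=-4H_3-5H_5 .$$

Then $\tilde m_{ij}$ differs from the $m_{ij}$ of (4.3) by a multiple of $\mathbf b_i^T\mathbf b_j$. At $\varepsilon=0$, the map (4.2) therefore has the same nonsingular zeros as (4.1). For $M$ large and then $\varepsilon$ small, (2.1) has exactly the 48 separating solutions, and the $\psi_i$ are increasing on the range of the outputs.

### B. Functions That Depend on the Pair of Outputs

The lower bound relies on each output having a single function, as the likelihood prescribes. Methods of another form, such as the eigenvector method of [5], can escape it. Even a sign that depends on the pair of outputs is enough. Consider

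$$\mathbf B\mathbf B^T=\mathbf I,\qquad E[Y_i^3Y_j+Y_j^3Y_i]=0,\qquad i<j,$$

for sources whose fourth cumulants satisfy $|\gamma_k|>K^2|\gamma_{k+1}|$. The equations are $\sum_k\gamma_kB_{ik}B_{jk}(B_{ik}^2+B_{jk}^2)=0$.

Choose $i$ with $B_{i1}^2\ge1/K$, and put $r=(1-B_{i1}^2)^{1/2}$. The Cauchy–Schwarz inequality gives $|\gamma_1|K^{-3/2}|B_{j1}|\le|\gamma_2|r$ for $j\ne i$. Summing the squares gives $\gamma_1^2r^2\le K^4\gamma_2^2r^2$, so $r=0$. By induction, every solution separates, whatever $K$ is. The Jacobian at a solution is diagonal with entries $\gamma_{\pi(j)}-\gamma_{\pi(i)}\ne0$, so this system is also regular.

## VI. Conclusion

Within regular systems satisfying A1 and A2, the choice of separating functions can remove every spurious solution for generic pairs and triples of sources, and cannot do so for any set of four or more. For generic sources and large $K$, the least number of solutions per separating solution lies between $K^{K/2}$ and $K^K$, up to exponential factors. We have not determined the exact exponent. Nor have we decided whether a nonregular system with $K\ge4$ can be free of spurious solutions. For functions covered by Proposition 3.2, this could happen only on a nowhere dense set of distributions.

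The functions that we construct depend on the source distributions and are not designed for statistical efficiency. The spurious solutions that we find need not be stable for a gradient algorithm. With four or more sources, a regular method of this form must avoid them through its initialization, its iteration or a test of its result.

## References

[1] P. Ablin, J.-F. Cardoso, and A. Gramfort, "Faster ICA under orthogonal constraint," arXiv:1711.10873, 2017.

[2] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, pp. 1345–1351, 1997.

[3] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), Dec. 2024.

[4] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, vol. 146, pp. 79–91, 1991.

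[5] J.-F. Cardoso, "Source separation using higher order moments," in *Proc. ICASSP 89*, Glasgow, Scotland, 1989, vol. 4, pp. 2109–2112.

[6] C. C. Cheung and L. Xu, "Some global and local convergence analysis on the information-theoretic independent component analysis approach," *Neurocomputing*, vol. 30, pp. 79–102, 2000.

[7] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Processing*, vol. 45, pp. 59–83, 1995.

[8] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[9] F. Ge and J. Ma, "Spurious solution of the maximum likelihood approach to ICA," *IEEE Signal Processing Lett.*, vol. 17, no. 7, 2010.

[10] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[11] C. Jutten and J. Hérault, "Blind separation of sources, Part I: An adaptive algorithm based on neuromimetic architecture," *Signal Processing*, vol. 24, pp. 1–10, 1991.

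[12] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Processing*, vol. 45, no. 7, pp. 1712–1725, 1997.

[13] F. Vrins, D.-T. Pham, and M. Verleysen, "Mixing and non-mixing local minima of the entropy contrast for blind source separation," *IEEE Trans. Inform. Theory*, vol. 53, no. 3, 2007.

[14] T. Wei, "A study of the fixed points and spurious solutions of the FastICA algorithm," arXiv:1408.6693, 2014.
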